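# Reconciling Multiple Beliefs: The Optimal Rate at Which Rational Learning Leads to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Lehrer (1993) proved that Bayesian players whose priors contain a grain of truth eventually play like an approximate Nash equilibrium. Rates are known for the accuracy of the players' forecasts, but not, to our knowledge, for the approach to equilibrium. We determine this rate. Consider $n$-player Markov games with observed actions, discount factor $\gamma$, and priors that put weight $w$ on the truth. The worst-case expected number of periods in which play is $\epsilon$-far from every $\epsilon$-Nash equilibrium is
$$\Theta\!\left(\Lambda\cdot\frac{n\ln(1/w)}{(1-\gamma)\epsilon^2}\right),$$
where $\Lambda=1$ for two players and $\Lambda=\min\{\ln(e/\epsilon),1/(1-\gamma)\}$ for three or more. The constants do not depend on the numbers of states and actions. The proof merges the players' conflicting off-path beliefs into one policy profile that nearly preserves every best-response value. The construction does not use the payoffs, so it also extends the Kalai–Lehrer theorem to all bounded Borel payoffs.

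## 1 Introduction

Rational learning is a standard justification of Nash equilibrium in long interactions. Each player holds a prior over the others' policies, updates it by Bayes' rule, and plays a best response. If the priors do not rule out the true play, continuation play eventually resembles that of an approximate equilibrium (Kalai & Lehrer, 1993a). In this work, we ask how many periods can be spent away from equilibrium.

The classical proof has two steps. First, forecasts of the path of play become accurate. Second, best responses to accurate forecasts play like an approximate equilibrium. The first step is well understood quantitatively. The second rests on a limit argument (Kalai & Lehrer, 1993b), and the difficulty is that incentives depend on histories that are rarely or never observed.

Bergerault, Cevher and Mehr (2026) study this difficulty in imitation learning. They show that matching an occupancy measure does not control exploitability, because a deviator can steer play to unvisited states. They reduce exploitability bounds to continuity of the best response with respect to on-path error, and show that no nontrivial modulus of continuity holds across games.

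In rational learning, there is one extra freedom: the analyst may choose the off-path behavior of the equilibrium. A suitable choice makes the best-response *value* continuous, with one modulus for all games. Our contributions are as follows.

- In Section 4, we prove lower bounds on the number of periods spent away from equilibrium. They include an extra factor that appears with three players.
- In Section 5, we construct a profile that answers every unilateral deviation almost exactly as the deviator expects, and we bound its Nash gap by the on-path forecast error.
- In Section 6, we deduce matching upper bounds, an explicit form of the second step of Kalai and Lehrer, and the extension to Borel payoffs.

## 2 Previous work

**Rational learning.** Kalai & Lehrer (1993a,b) build on the merging theorem of Blackwell & Dubins (1962). Later work weakens the hypothesis (Sandroni, 1998), examines how restrictive it is (Nachbar, 2005), constructs rich priors that satisfy it (Wyeth et al., 2025), and applies the theorem to language-model agents (Kang, 2026). The equilibrium guarantees in these works are asymptotic. Levy (2015) shows that "approximate equilibrium" cannot be replaced by "exact equilibrium".

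**Speed of merging.** Sandroni & Smorodinsky (1999) show that forecasts merge at rate $1/\sqrt t$ on a set of times of density one. The chain rule for relative entropy gives finite bounds on cumulative forecast error (see, e.g., Gossner, 2011), and we use it in the same way. These results concern predictions along the path and do not bound the gain from leaving it.

**Off-path behavior.** With three players, conflicting off-path beliefs can sustain outcomes that are not Nash outcomes (Fudenberg & Levine, 1993). Unvisited states also make imitation policies exploitable (Tang et al., 2024; Bergerault et al., 2026). Alon et al. (2022) show that, after an event of probability $\eta$, a unilateral deviator can be identified with error $O(\sqrt{n\eta})$. We borrow their use of a least favorable deviation, and their observation that the product of two players' likelihood ratios is again a likelihood ratio. The prior-weighted sum of these products, which avoids the factor $n$, appears in arXiv:2612.40161.

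Those identification results name a deviator once, after an alarm. In rational learning, small disagreements occur in every period, and the players must respond before the deviator is known. Bounding the cost of these responses is our main technical step.

## 3 Preliminaries

### 3.1 Markov games

There are $n\ge2$ players, finitely many states, finite action sets $\mathcal A_i(s)$, an initial state, and a known transition kernel. Rewards $r_i(s,a)$ lie in $[-1,1]$, and the discount factor is $\gamma\in[0,1)$. A repeated game is the case of one state.

All players observe the history $h_t=(s_0,a_0,\dots,s_t)$. A policy $\pi_i$ maps histories to mixed actions. A *profile* $\pi=(\pi_i)_i$ draws actions independently given the history, and $\mathbb P_\pi$ is the induced law of play.

A *horizon* is a random time $\tau\in\{0,1,\dots,\infty\}$ independent of play. The *record* is $(\tau,s_0,a_0,\dots,s_\tau,a_\tau)$. Values have the form $V_i(\pi)=\mathbb E_\pi[f_i(\text{record})]$, with $f_i$ measurable and $|f_i|\le1$.

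Unless stated otherwise, $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ and $f_i=r_i(s_\tau,a_\tau)$, which gives the normalized discounted value. Taking $\tau=\infty$ gives arbitrary bounded Borel payoffs.

### 3.2 Measuring the distance to equilibrium

Let $d(\pi,\pi')$ be the total variation distance between the two laws of the record. With discounting, this is half the $\ell_1$ distance between the occupancy measures on history-action pairs. For every horizon,
$$|V_i(\pi)-V_i(\pi')|\le 2d(\pi,\pi').\tag{1}$$

**Definition 1 (Distance to equilibrium).** Let $\operatorname{NashGap}(\pi)=\max_i\sup_{\sigma_i}[V_i(\sigma_i,\pi_{-i})-V_i(\pi)]$, and
$$\operatorname{Dist}(\pi)=\inf_{\bar\pi}\ \max\{d(\pi,\bar\pi),\ \operatorname{NashGap}(\bar\pi)\}.$$
We write $\operatorname{Dist}(h)$ for this quantity in the continuation game after $h$, with the horizon restarted.

With discounting, the infimum is attained by compactness. So $\operatorname{Dist}\le\epsilon$ means that play is $\epsilon$-close to that of an $\epsilon$-Nash equilibrium. This parallels the best-case Nash gap of Bergerault et al. (2026, Definition 5).

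### 3.3 Rational learning

Let $\pi$ be the profile actually played. The belief of player $i$ is a profile $g^i$ with $g^i_i=\pi_i$. As in Kalai & Lehrer (1993a), it represents independent priors over the opponents' policies, and Bayesian updating amounts to passing to its continuation.

**Definition 2 (Rational learning).** The tuple $(\pi,g^1,\dots,g^n)$ is a rational learning process with weights $w_i\in(0,1]$ if the following hold for each $i$.

1. At every history reached with positive probability, the continuation of $\pi_i$ is a best response to the continuation of $g^i_{-i}$.
2. The belief contains a grain of truth: $\mathbb P_{g^i}\ge w_i\mathbb P_\pi$.

We study
$$N_\epsilon=\#\{t\ge0:\operatorname{Dist}(h_t)>\epsilon\}$$
under $\mathbb P_\pi$. We set $\Lambda=1$ if $n=2$, and $\Lambda=\min\{\ln(e/\epsilon),1/(1-\gamma)\}$ if $n\ge3$.

We also use the squared Hellinger distance $H^2(p,q)=1-\sum_a\sqrt{p(a)q(a)}$. It is convex in each argument and subadditive over products, and $H$ is a metric. Moreover, $\mathrm{TV}^2\le2H^2\le\mathrm{KL}$.

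## 4 Lower bounds on the time away from equilibrium

One cannot hope to bound the Nash gap of $\pi$ itself. Bergerault et al. (2026, Theorem 2), following Tang et al. (2024), give a highly exploitable profile with the same path as an equilibrium. Players who believe in that equilibrium never learn otherwise. Definition 1 allows such off-path defects to be repaired, which raises the following question.

*How often can rational play be far from equilibrium even after the best repair?*

Throughout this section, $\gamma\ge1/2$, $w\le e^{-2}$ and $\epsilon\le\epsilon_0$. The constants $\epsilon_0,c>0$ are absolute.

### 4.1 A single misled player

**Theorem 1.** *For every $n\ge2$, there is a repeated game with two actions per player, and a rational learning process with all weights equal to $w$, such that*
$$\mathbb E N_\epsilon\ge c\,\frac{n\ln(1/w)}{(1-\gamma)\epsilon^2}.$$

*Proof outline.* A player overlooks a bias of order $\epsilon$ in a lottery whose prize lasts for the effective horizon. Each lottery reveals information of order $\epsilon^2$, and it keeps play away from equilibrium for about $1/(1-\gamma)$ periods beforehand. See Appendix A.2. ∎

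The lotteries can be placed arbitrarily far apart. This is why we count bad periods rather than bound the last one.

### 4.2 Two players who disagree about a third

**Theorem 2.** *For every $n\ge3$, there is a Markov game, and a rational learning process with all weights equal to $w$, such that*
$$\mathbb E N_\epsilon\ge c\,\Lambda\,\frac{n\ln(1/w)}{(1-\gamma)\epsilon^2}.$$

*Proof outline.* Two players move down a chain of $M\asymp\Lambda$ levels for as long as both of their fair coins say "go". Level $m$ has probability about $4^{-m}$, but either player can raise this to about $2^{-m}$. At that level, the two hold opposite biases, of size $\beta2^m$, about a third player.

Each level reveals information of order $\beta^2$. It also adds order $\beta$ to the sum of the two deviation gains, since the third player cannot confirm both beliefs. A gap of order $\epsilon=M\beta$ therefore costs only $\epsilon^2/M$ in information. See Appendix A.3. ∎

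## 5 Continuity of best-response values by reconciling beliefs

In this section the horizon is arbitrary. We define the local and cumulative forecast errors by
$$\ell_i(h)=\sum_jH^2\big(\pi_j(h),g^i_j(h)\big),\qquad \ell=\sum_i\ell_i,\qquad \Delta=\mathbb E_\pi\min\Big\{1,\sum_{t\le\tau}\ell(h_t)\Big\}.$$
Like a behavioral cloning error, $\Delta$ is measured only along the true path. Let
$$\varphi(x)=\sqrt{x\cdot\min\{\ln(e/x),\ \mathbb E[\tau+1]\}},\qquad\varphi(0)=0.$$
On $[0,1]$, this function is continuous, nondecreasing, concave, and at least $\sqrt x$.

### 5.1 One profile for all beliefs

**Theorem 3.** *For any profile $\pi$ and beliefs $g^1,\dots,g^n$, there is a profile $\bar\pi$ such that $d(\pi,\bar\pi)\le4\sqrt\Delta$ and*
$$d\big((\sigma_i,\bar\pi_{-i}),(\sigma_i,g^i_{-i})\big)\le51\,\varphi(\Delta)\quad\text{for every player $i$ and every policy $\sigma_i$.}\tag{2}$$
*If $n=2$, the left side of (2) can be made zero.*

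*Proof outline.* With two players, each plays as the other expects. With more players, fix a prior over who deviates and how. At every history, each player mixes the forecasts $g^k$ of her own action, weighted by the posterior probability that $k$ is the deviator.

This rule errs only where two players remain plausible suspects. A martingale bound limits how often one deviator can lead play there. A fixed-point argument then selects a prior that covers all deviations at once. The full proof is in Appendix B. ∎

### 5.2 From continuity to the Nash gap

By (1) and (2), the best-response values against $\bar\pi_{-i}$ and $g^i_{-i}$ differ by at most $102\varphi(\Delta)$. This plays the role of the continuity assumption in Bergerault et al. (2026, Lemma 4).

**Corollary 1.** *If each $\pi_i$ is a $\delta$-best response to $g^i_{-i}$, then $\operatorname{Dist}(\pi)\le\delta+118\,\varphi(\Delta)$. If $n=2$, then $\operatorname{Dist}(\pi)\le\delta+16\sqrt\Delta$.*

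*Proof.* Lemma C.2 gives $d(\pi,g^i)\le4\sqrt\Delta$, so $d(g^i,\bar\pi)\le8\sqrt\Delta$. For any $\sigma_i$,
$$V_i(\sigma_i,\bar\pi_{-i})\le V_i(\sigma_i,g^i_{-i})+102\varphi(\Delta)\le V_i(g^i)+\delta+102\varphi(\Delta).$$
Finally, $V_i(g^i)\le V_i(\bar\pi)+16\sqrt\Delta$. For $n=2$, the term $102\varphi(\Delta)$ is absent. ∎

## 6 Tight upper bounds for rational learning

### 6.1 Discounted payoffs

**Theorem 4.** *There is an absolute constant $C$ such that every rational learning process satisfies, with $K=\sum_i\ln(1/w_i)$ and for all $\epsilon\in(0,1]$,*
$$\mathbb E N_\epsilon\le C\,\Lambda\,\frac{K}{(1-\gamma)\epsilon^2}.$$
*Moreover, for all $N\ge1$,*
$$\frac1N\sum_{t<N}\mathbb E\operatorname{Dist}(h_t)\le118\,\varphi\Big(\min\Big\{1,\frac{K}{2(1-\gamma)N}\Big\}\Big).$$

*Proof.* On any finite number of periods, the relative entropy of $\mathbb P_\pi$ with respect to $\mathbb P_{g^i}$ is at most $\ln(1/w_i)$. The chain rule, additivity over products, and $2H^2\le\mathrm{KL}$ give $\mathbb E\sum_t\ell(h_t)\le K/2$. Let $\Delta_t$ be the cumulative error in the continuation after $h_t$. Then
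$$\sum_t\mathbb E\Delta_t\le\sum_t\sum_{s\ge t}\gamma^{s-t}\,\mathbb E\ell(h_s)\le\frac K{2(1-\gamma)}.\tag{3}$$
Corollary 1 and Jensen's inequality now give the second claim.

For the first claim, suppose that $\operatorname{Dist}(h_t)>\epsilon$. If $n=2$, then $\Delta_t>(\epsilon/16)^2$. Otherwise, with $y=(\epsilon/118)^2$, we have both $\Delta_t>(1-\gamma)y$ and $\Delta_t\ln(e/\Delta_t)>y$. Since $x\ln(e/x)\le2\sqrt x$, the latter gives $\Delta_t>y^2/4$, and hence $\Delta_t>y/\ln(4e/y^2)$.

In all cases $\Delta_t\ge\epsilon^2/(C\Lambda)$. Markov's inequality and (3) finish the proof. ∎

Together, Theorems 1, 2 and 4 determine the rate.

**Corollary 2.** *Let $n\ge2$, $\gamma\ge1/2$, $w\le e^{-2}$ and $\epsilon\le\epsilon_0$. The supremum of $\mathbb EN_\epsilon$ over $n$-player Markov games and rational learning processes with weights $w$ is within absolute constant factors of $\Lambda\,n\ln(1/w)/((1-\gamma)\epsilon^2)$.*

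**Closeness over the entire future.** Kalai and Lehrer compare infinite plays without discounting the distance. A rate holds in this stronger sense too.

Apply Theorem 3 with the constant horizon $\tau$ given by $\tau+1=\lceil\ln(12/\epsilon)/(1-\gamma)\rceil$, and let $\bar\pi$ revert to $\pi$ afterwards. The two laws of the infinite play are then within $4\sqrt\Delta$ in total variation. The tail adds at most $2\gamma^{\tau+1}$ to each use of (1) in Corollary 1, so the discounted Nash gap is at most $118\varphi(\Delta)+\epsilon/2$.

In place of (3), we have $\sum_t\mathbb E\Delta_t\le(\tau+1)K/2$. The expected number of bad periods in the stronger sense is therefore $O\big(K\ln^2(e/\epsilon)/((1-\gamma)\epsilon^2)\big)$.

### 6.2 Subjective equilibria and Borel payoffs

**Corollary 3.**

*(a) For any horizon, suppose that each $\pi_i$ is a $\delta$-best response to $g^i_{-i}$ and that $\sum_id(\pi,g^i)\le\eta\le1/4$. Then*
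$$\operatorname{Dist}(\pi)\le\delta+118\varphi(4\eta)=\delta+O\big(\sqrt{\eta\ln(1/\eta)}\big).$$

*(b) Let $\tau=\infty$, with Borel payoffs in $[-1,1]$. Suppose that, for each $i$, $\mathbb P_\pi\ll\mathbb P_{g^i}$ and $\pi_i$ is a $\delta$-best response to $g^i_{-i}$ at every reached history. Then $\limsup_t\operatorname{Dist}(h_t)\le\delta$ almost surely.*

*Proof.* (a) By Corollary 1, it suffices to show that $\Delta\le4\eta$. By monotone convergence, we may take $\tau$ bounded. Let $Z$ be the likelihood ratio of the record under $g^i$ against $\pi$, and let $D_i=\sum_{t\le\tau}\ell_i(h_t)$.

At $h$, the square root of the one-step ratio has mean $\prod_j(1-H^2(\pi_j,g^i_j))\le e^{-\ell_i(h)}$. Hence $\mathbb E_\pi[\sqrt Z e^{D_i}]\le1$. By Cauchy–Schwarz,
$$1-d(\pi,g^i)=\mathbb E_\pi\min\{1,Z\}\le\mathbb E_\pi Z^{1/4}\le\big(\mathbb E_\pi e^{-D_i}\big)^{1/2}.$$
It follows that $\mathbb E_\pi\min\{1,D_i\}\le2\,\mathbb E_\pi[1-e^{-D_i}]\le4d(\pi,g^i)$. Summing over $i$ proves (a).

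(b) Blackwell & Dubins (1962) show that if $\mathbb P\ll\mathbb Q$, then the conditional laws given $h_t$ merge in total variation, $\mathbb P$-almost surely. Apply (a) to each continuation. ∎

The exponent $1/2$ in (a) is optimal for three players, as a variant of the two-bit example of Alon et al. (2022) shows. Take $\tau=\infty$. Players 1 and 2 each "go" with probability $p<1/4$. If both go, player 3 then awards payoff 1 to one of them. All other payoffs are zero.

Each of the two believes that the award goes to the other, so $\delta=0$ and we may take $\eta=2p^2$. In any profile within $p/10$ of this one, one of them earns at least $0.45p$ by going, against at most $p^2+p/10$ by conforming. Thus $\operatorname{Dist}\ge p/10$.

## 7 Conclusion

We determined, up to absolute constants, how long rational learners can stay away from approximate equilibrium play in Markov games. On-path accuracy does not make the played profile robust to deviations, but it does guarantee a robust profile with nearly the same path.

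Our bounds are also tight for two-player repeated games. For repeated games with three or more players, they differ by the factor $\Lambda$, because Theorem 2 uses states. We keep the assumptions of observed actions and independent priors made by Kalai and Lehrer. The profile $\bar\pi$ comes from a fixed point, and we make no claim about computing it efficiently.

## Appendix A. Proofs of lower bounds

### A.1 Blocks and phases

Let $K_0=\ln(1/w)\ge2$ and $L=\lfloor1/(1-\gamma)\rfloor$. Then $L\ge1/(2(1-\gamma))$ and $\gamma^L\ge1/4$.

Divide time into *blocks* of length $B\ge2L$, where $\gamma^{B-L}\le\epsilon$. The first $L$ periods of each block are *waiting periods*. Seen from a waiting period, the first non-waiting period is at some delay $k\in\{1,\dots,L\}$, and all later blocks have total discounted weight at most $\epsilon$.

Blocks are grouped into consecutive *phases*. Each phase has one or two *misled* players. A player is misled in at most one phase, and her beliefs are otherwise correct. Let $S^i$ be the running log-likelihood ratio of $\mathbb P_\pi$ to $\mathbb P_{g^i}$.

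Given a parameter $\nu$, a phase ends after $N_0=\lfloor K_0/(32\nu)\rfloor+1$ blocks. It ends earlier if, at the end of a block, $S^i>K_0-1$ for one of its misled players.

**Lemma A.1.** *Suppose that, under $\pi$, the blocks of a phase are i.i.d. until the phase ends. Suppose that for each misled player, $S^i$ stays within 1 of its value at the start of the block, and its increment $\xi$ over a block satisfies $\mathbb E\xi\le\nu$ and $\mathbb E\xi^2\le\nu$. Then $\mathbb P_{g^i}\ge w\mathbb P_\pi$ for all $i$, and each phase has at least $LK_0/(64\nu)$ waiting periods in expectation.*

*Proof.* The stopping rule keeps $S^i\le K_0$ at all times, which gives the first claim.

Over $N_0-1$ i.i.d. blocks, the total drift and the total variance of $S^i$ are each at most $K_0/32$. By Kolmogorov's inequality, the centered sum ever exceeds $K_0/4$ with probability at most $1/(2K_0)\le1/4$. We have $K_0/32+K_0/4\le K_0-1$, and there are at most two misled players. So all $N_0$ blocks are played with probability at least $1/2$. ∎

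### A.2 Proof of Theorem 1

**The process.** Actions are $\pm1$. Let $r_i=a_n$ for $i<n$, and $r_n=0$. There are $n-1$ phases, and player $i$ is misled in phase $i$. Set $\beta=50\epsilon\le1/2$.

Players $i<n$ always play uniformly. Player $n$ plays uniformly in waiting periods and after the last phase. In a block of phase $i$, let $b$ be the action of player $i$ in the last waiting period. Player $n$ then draws a sign $a$ with mean $\beta b$ and repeats it until the block ends. Player $i$ believes that this sign is fair.

Under the belief of any $i<n$, and whatever her policy, the actions of player $n$ in later blocks have mean zero. Their means in the current block do not depend on her policy either. So every policy is a best response, as is also true for player $n$.

The increment $\xi=\ln(1+\beta ba)$ satisfies $\mathbb E\xi\le\beta^2$ and $|\xi|\le2\beta$. Lemma A.1 therefore applies with $\nu=4\beta^2$.

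**Every waiting period of a phase is bad.** Start at a waiting period of phase $i$, and suppose that $d(\pi,\bar\pi)\le\epsilon$. Let $\sigma$ and $\bar\sigma$ be the policies $\pi_i$ and $\bar\pi_i$, modified to play $b=1$ in the current block. Then
$$V_i(\sigma,\pi_{-i})-V_i(\pi)\ge\beta(\gamma^k-\epsilon)\ge10\epsilon.$$

Fix a time at or after the choice of $b$. Let $p,\bar p$ be the laws of play through that time under $\pi,\bar\pi$, and let $p',\bar p'$ be the modified laws. We have $p'=2\cdot\mathbf 1_{b=1}\,p$. Summing over the histories $h$ at which $b$ is chosen,
$$\|\bar p'-2\cdot\mathbf 1_{b=1}\,\bar p\|_1=\sum_h|\bar p(h,b=1)-\bar p(h,b=-1)|\le\|\bar p-p\|_1.$$
Thus $\|\bar p'-p'\|_1\le3\|\bar p-p\|_1$. Laws at earlier times are unchanged, so the modified profiles are within $3\epsilon$ in $d$.

By (1), $\bar\sigma$ gains at least $10\epsilon-6\epsilon-2\epsilon>\epsilon$ against $\bar\pi$. Therefore $\mathbb EN_\epsilon\ge(n-1)LK_0/(256\beta^2)$. ∎

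### A.3 Proof of Theorem 2

Set
$$M=\min\{L,\lfloor\tfrac1{12}\log_2(1/\epsilon)\rfloor\},\qquad\beta=\frac{1024\,\epsilon}M,\qquad b_m=\beta2^m,\qquad\theta=4\epsilon\,8^M.$$
Since $8^M\le\epsilon^{-1/4}$, a small enough $\epsilon_0$ ensures that $M\ge1$, that $M=\Omega(\Lambda)$, and that
$$\sum_{m\le M}b_m\le\tfrac12,\qquad8M\theta\le\tfrac14,\qquad16M\theta^2\le\epsilon.\tag{4}$$

**The game.** There is one phase for each of $\lfloor(n-1)/2\rfloor$ disjoint pairs of players other than $n$. Call the current pair 1 and 2. After its waiting periods, each block has a *test* with levels $m=1,\dots,M$, one per period. At level $m$, players 1 and 2 choose go or stop, and player $n$ simultaneously chooses a sign $a_m$.

- If both go and $m<M$, the test continues. Otherwise it ends.
- If only player 2 stops, player 1 receives the prize $(b_m+a_m)/2$.
- If only player 1 stops, player 2 receives the prize $(b_m-a_m)/2$.

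A prize, possibly negative, is paid in each period from the current one to the end of the block. There are no other rewards or choices. The state stores the history until the last phase ends, and then becomes absorbing. The state space is finite.

**The process.** Under $\pi$, all choices are uniform. Player 1 believes that $a_m$ has mean $-b_m$, and player 2 believes that it has mean $b_m$. Each expects every undecided prize to be zero, whatever she does. So every policy is a best response.

For either player, $\xi=-\sum\ln(1\mp b_ma_m)$, summed over the levels reached. Over the same levels, let $G=\sum\pm b_ma_m$ and $R=\sum b_m^2\le1$. Then $|\xi-G|\le R$, $\mathbb EG=0$, and
$$\mathbb EG^2=\mathbb ER=\sum_{m\le M}4^{1-m}b_m^2=4\beta^2M.$$
By (4), the partial sums of $\xi$ are at most 1 in absolute value. Lemma A.1 applies with $\nu=16\beta^2M$.

**Every waiting period of a phase is bad.** Start at such a period, and suppose that $d(\pi,\bar\pi)\le\epsilon$. The test ends by delay $2L$, and $\gamma^{2L}\ge1/16$. So its laws under $\pi$ and $\bar\pi$ are within $16\epsilon$ in total variation.

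Level $m$ has $2^{m-1}$ histories $v$, each of $\pi$-probability $8^{1-m}$. Hence the two conditional action distributions at $v$ are within $2\cdot16\epsilon\cdot8^{m-1}\le\theta$ in total variation. In particular, under $\bar\pi$, each individual action probability at $v$ is within $\theta$ of $1/2$, and the mean sign $\mu(v)$ satisfies $|\mu(v)|\le2\theta$.

Let $U_i$ be the expected prize of player $i$ in this test, with level $m$ weighted by $\gamma^{k+m-1}$. Every profile satisfies $|V_i-U_i|\le2\epsilon$. Let $\Gamma=\sum_{m\le M}\gamma^{k+m-1}\ge M/16$. Then
$$U_1(\pi)+U_2(\pi)=\sum_m\gamma^{k+m-1}4^{-m}b_m\le\beta\Gamma/2.$$

Now let one player $i\in\{1,2\}$ always go, against $\bar\pi_{-i}$. The probability that play reaches $v$ and her partner stops there is a product of $2m-1$ factors, each within $\theta$ of $1/2$. It therefore equals $2^{1-2m}(1+\omega_i)$ for some $|\omega_i|\le8M\theta$.

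Before discounting, the contribution of $v$ to the two deviation payoffs together is
$$2^{1-2m}\Big[\Big(1+\frac{\omega_1+\omega_2}2\Big)b_m+\frac{\omega_1-\omega_2}2\,\mu(v)\Big]\ \ge\ 2^{1-2m}\Big[\frac34b_m-\epsilon\Big],$$
by (4). Summing over all $v$, the two deviation payoffs $U_i$ add up to at least $\frac34\beta\Gamma-\epsilon$.

Passing from $U_i$ to $V_i$ in four places costs $8\epsilon$. Passing from $V_i(\pi)$ to $V_i(\bar\pi)$ for both players costs $4\epsilon$. The two gains against $\bar\pi$ thus add up to at least $\beta\Gamma/4-13\epsilon\ge3\epsilon$, so $\operatorname{NashGap}(\bar\pi)>\epsilon$.

Lemma A.1 now gives
$$\mathbb EN_\epsilon\ge\Big\lfloor\frac{n-1}2\Big\rfloor\frac{LK_0}{1024\,\beta^2M}=\Omega\Big(\frac{nLK_0M}{\epsilon^2}\Big).\qquad∎$$

## Appendix B. Proof of Theorem 3

For $n=2$, take $\bar\pi=(g^2_1,g^1_2)$ and apply Lemma C.2. We now treat general $n$.

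**Step 1: Reductions.** We may assume that $\tau$ is bounded. Indeed, apply the bounded case to $\min\{\tau,N\}$, which only decreases the right-hand sides. Take a pointwise convergent subsequence of the resulting profiles. Each truncated distance is continuous in the profiles, and these distances increase to $d$ with $N$. So the limit satisfies both inequalities.

For bounded $\tau$, we may also assume that $\pi$ and all $g^i$ have full support. To see this, mix them with the uniform profile and pass to a limit in the same way.

Let $T$ be the first $t$ with $\sum_{s\le t}\ell(h_s)>1$, and let $F=\min\{1,\sum_{t\le\tau}\ell(h_t)\}$. Then
$$F\ge\mathbf 1_{T\le\tau},\qquad F\ge\sum_{t\le\tau,\ t<T}\ell(h_t).\tag{5}$$

**Step 2: The profile.** A *deviation model* $z=(\alpha,\sigma_1,\dots,\sigma_n)$ consists of a distribution $\alpha$ over players and one policy per player. We represent it by the coordinates $\alpha_i\prod_{s\le t}\sigma_i(a_{i,s}\mid h_s)$. In these coordinates, deviation models form a polytope $\mathcal Z$, by the sequence form (von Stengel, 1996).

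Fix $\kappa\in(0,1)$, and let $\mathcal Z_\kappa=(1-\kappa)\mathcal Z+\kappa z^\circ$, where $z^\circ$ is the uniform model. On $\mathcal Z_\kappa$, the probabilities $\alpha_i$ and $\sigma_i(a_i\mid h)$ are positive and continuous in $z$.

For a distribution $\lambda$ over players, let $\psi(\lambda)$ be the distribution with
$$\psi_k(\lambda)\propto\lambda_k\prod_{l\ne k}(2/3-\lambda_l)_+.$$
A largest coordinate of $\lambda$ gets positive weight, so $\psi$ is well defined and continuous. If $\lambda_k\ge2/3$, then $\psi(\lambda)$ is the point mass at $k$.

Given $z\in\mathcal Z_\kappa$, define $\bar\pi=\bar\pi[z]$ by induction on $t$:
$$x_i(h_t)=\alpha_i\prod_{s<t}\frac{\sigma_i(a_{i,s}\mid h_s)}{\bar\pi_i(a_{i,s}\mid h_s)},\qquad X=\sum_ix_i,\qquad\lambda_i=\frac{x_i}X,$$
$$\bar\pi_j(h_t)=\begin{cases}\sum_k\lambda_k(h_t)\,g^k_j(h_t)&\text{if }t<T,\\[2pt]\sum_k\psi_k(\lambda(h_T))\,g^k_j(h_t)&\text{if }t\ge T.\end{cases}$$
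This profile has full support and is continuous in $z$.

By subadditivity and convexity, $H^2(\pi(h),\bar\pi(h))\le\ell(h)$ at every history. Lemma C.2 gives $d(\pi,\bar\pi)\le4\sqrt\Delta$.

Write $\bar{\mathbb E}$ for expectation under $\bar\pi$. Consider the profile that follows $\bar\pi$ before $T$ and $\pi$ from $T$ on. It gives $F$ the same law as $\bar\pi$ does. Comparing it with $\pi$ by Lemma C.1(b) and (5), we get
$$\bar\Delta:=\bar{\mathbb E}F\le4\Delta+16\Delta=20\Delta.\tag{6}$$

**Step 3: The fixed point.** Let
$$\Phi(z,z')=\sum_i\alpha_i'\;d\big((\sigma'_i,\bar\pi[z]_{-i}),(\sigma'_i,g^i_{-i})\big).$$
In the $i$-th term, the two probabilities of any record share the factor contributed by $\sigma_i'$. This factor comes out of the absolute value, so $\Phi$ is linear in $z'$. It is also continuous and nonnegative.

Apply Kakutani's theorem to $z\mapsto\arg\max_{z'\in\mathcal Z_\kappa}\Phi(z,z')$. At a fixed point $z$,
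$$\Phi(z,z')\le\Phi(z,z)/(1-\kappa)\quad\text{for all }z'\in\mathcal Z.$$
It remains to prove that $\Phi(z,z)\le51\varphi(\Delta)$. Inequality (2) then follows by concentrating $\alpha'$ on $i$ and letting $\kappa\to0$ along a convergent subsequence of profiles.

**Step 4: Change of measure.** Draw $I\sim\alpha$. Let $P$ and $Q$ be the joint laws of $I$ and the record under $(\sigma_I,\bar\pi_{-I})$ and $(\sigma_I,g^I_{-I})$, respectively. Then
$$\Phi(z,z)=\mathrm{TV}(P,Q)=\mathbb E_P(1-Z)_+,$$
where $Z$ is the product over $t\le\tau$ of the one-step likelihood ratios of $Q$ to $P$. We will split this product using
$$(1-ab)_+\le(1-a)_++(1-b)_+\qquad(a,b\ge0).\tag{7}$$

Under $P$, the probability that $I=i$ and $h$ is reached equals $x_i(h)$ times the $\bar\pi$-probability that $h$ is reached. Define
$$Y=\sum_{i\ne k}x_ix_k,\qquad W=\frac YX=\sum_ix_i(1-\lambda_i),$$
where the first sum is over ordered pairs. Distinct players randomize independently, so $Y(h_t)$ is a martingale under $\bar\pi$, with $Y(h_0)\le1$. Since $Y\le X^2$, we have $W^2\le Y$.

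Let $u(i,h)$ be the one-step squared Hellinger distance between $P$ and $Q$ at $h$, given $I=i$. Before $T$, convexity and the triangle inequality give
$$u(i,h)\le\sum_{k\ne i}\lambda_k\sum_jH^2(g^k_j,g^i_j)\le\sum_{k\neq i}2\lambda_k(\ell_k+\ell_i)\le2(1-\lambda_i)\,\ell(h).$$
Consequently,
$$\sum_ix_i(h)\,u(i,h)\le2W(h)\,\ell(h).\tag{8}$$

**Step 5: Error from time $T$ on.** If $\lambda_I(h_T)\ge2/3$, every one-step ratio from $T$ on equals 1. These periods therefore contribute at most
$$P\big(T\le\tau,\ \lambda_I(h_T)<\tfrac23\big)\le3\,\mathbb E_P\big[(1-\lambda_I(h_T))\mathbf 1_{T\le\tau}\big]=3\,\bar{\mathbb E}\big[W(h_T)\mathbf 1_{T\le\tau}\big].$$
By Cauchy–Schwarz, $W^2\le Y$, optional stopping, (5) and (6), this is at most $3\sqrt{\bar\Delta}\le14\sqrt\Delta$.

**Step 6: Error before time $T$.** Let $Z'$ be the product of the ratios over $t\le\tau$ with $t<T$. We bound $\mathbb E_P(1-Z')_+$ in two ways.

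*Splitting by period.* Use (7), $\mathrm{TV}^2\le2H^2$, Cauchy–Schwarz over $i$, and (8). This gives
$$\mathbb E_P(1-Z')_+\le\bar{\mathbb E}\sum_{t\le\tau,\,t<T}\sum_ix_i\sqrt{2u(i,h_t)}\le2\,\bar{\mathbb E}\sum_{t\le\tau,\,t<T}\sqrt{Y(h_t)\ell(h_t)}.$$
We have $\bar{\mathbb E}\sum_{t\le\tau}Y(h_t)\le\mathbb E[\tau+1]$. Another application of Cauchy–Schwarz, with (5) and (6), yields
$$\mathbb E_P(1-Z')_+\le2\sqrt{\mathbb E[\tau+1]\,\bar\Delta}\le9\sqrt{\mathbb E[\tau+1]\,\Delta}.\tag{9}$$

*Splitting by the size of $W$.* For $y>0$, let $S$ be the first time at which $W>y$. At that time $X<Y/y$, so optional stopping gives
$$P(S\le\tau)=\bar{\mathbb E}\big[X(h_S)\mathbf 1_{S\le\tau}\big]\le1/y.\tag{10}$$

Let $W^*(h)$ be the maximum of $W$ over $h$ and its prefixes. Among histories before $T$, let $J_0$ contain those with $W^*\le1$. For $m\ge1$, let $J_m$ contain those with $2^{m-1}<W^*\le2^m$. Put
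$$\bar\Delta_m=\bar{\mathbb E}\sum_{t\le\tau,\ h_t\in J_m}\ell(h_t),\qquad\text{so that}\quad\sum_m\bar\Delta_m\le\bar\Delta.$$

By (10), $J_m$ is visited with $P$-probability at most $2^{1-m}$. By (8), the $P$-expected sum of $u$ over visits to $J_m$ is at most $2^{m+1}\bar\Delta_m$. The powers of two cancel in Lemma C.1(a), so $J_m$ contributes at most $\sqrt{32\bar\Delta_m}$.

For any integer $M\ge0$, we bound the sets beyond $J_M$ by (10) and obtain
$$\mathbb E_P(1-Z')_+\le\sum_{m=0}^M\sqrt{32\bar\Delta_m}+2^{-M}\le\sqrt{640(M+1)\Delta}+2^{-M}.$$
If $\Delta=0$, then (9) already suffices. Otherwise take $M=\lceil\frac12\log_2(1/\Delta)\rceil$. Then $M+1\le2\ln(e/\Delta)$ and $2^{-M}\le\sqrt\Delta$, so
$$\mathbb E_P(1-Z')_+\le37\sqrt{\Delta\ln(e/\Delta)}.\tag{11}$$

Combining Step 5 with the better of (9) and (11) gives $\Phi(z,z)\le51\varphi(\Delta)$. ∎

## Appendix C. Additional lemmas

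The following are variants of standard Hellinger-process inequalities (Jacod & Shiryaev, 2003, Chapter V). We prove them in the form we need.

**Lemma C.1.** *Let $\tau$ be bounded. Let $P,Q$ be the laws of the record under two profiles, which may depend on an initial random index with the same law under both. Let $p_t,q_t$ be their action distributions at $h_t$, and let $u_t=H^2(p_t,q_t)$. For a set $J$ of histories, put*
$$Z_J=\prod_{t\le\tau,\ h_t\in J}\frac{q_t(a_t)}{p_t(a_t)},\qquad U_J=\mathbb E_P\sum_{t\le\tau,\ h_t\in J}u_t.$$

*(a) We have $\mathbb E_P(1-Z_J)_+\le\sqrt{8\,U_J\,P(J\text{ is visited by time }\tau)}$.*

*(b) If both profiles have full support and $J$ contains all histories, then $\mathbb E_QF\le4\,\mathbb E_PF+16\,U_J$ for every function $F$ of the record with values in $[0,1]$.*

*Proof.* Let $R_t$ be the square root of the partial product of $Z_J$. At a visit to $J$, it is multiplied by $\zeta=\sqrt{q_t(a_t)/p_t(a_t)}$. Given the index, $\tau$ and the past, we have $\mathbb E\zeta=1-u_t$ and $\mathbb E\zeta^2\le1$.

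(a) Let $f(r)=(1-r)_+^2$. For $r\le1$,
$$\mathbb Ef(r\zeta)\le1-2r(1-u_t)+r^2\le f(r)+2u_t.$$
For $r>1$, we have $f(r\zeta)\le f(\zeta)$, so the same final bound holds. Summing over time gives $\mathbb E_Pf(\sqrt{Z_J})\le2U_J$.

Now $(1-Z_J)_+\le2(1-\sqrt{Z_J})_+$, and this vanishes unless $J$ is visited. Cauchy–Schwarz gives the claim.

(b) Stop $R_t$ when it first exceeds 2, and let $R$ be its final value. Then $\mathbb E_PR\ge1-2U_J$ and $\mathbb E_PR^2=1$, so $\mathbb E_P(R-1)^2\le4U_J$. Hence
$$Q(R>2)=\mathbb E_P[R^2\mathbf 1_{R>2}]\le4\,\mathbb E_P(R-1)^2\le16\,U_J.$$
On the complementary event, the likelihood ratio of $Q$ to $P$ is at most 4. ∎

**Lemma C.2.** *For any horizon, if a profile $\pi'$ satisfies $H^2(\pi(h),\pi'(h))\le\ell(h)$ at every history, then $d(\pi,\pi')\le4\sqrt\Delta$.*

*Proof.* By truncation, assume that $\tau$ is bounded. Apply Lemma C.1(a), with $P$ the law under $\pi$, to the set of histories before $T$. By (5) and (7),
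$$d(\pi,\pi')\le\sqrt{8\Delta}+\mathbb P_\pi(T\le\tau)\le\sqrt{8\Delta}+\Delta\le4\sqrt\Delta.\qquad∎$$
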